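\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\begin{document}

\title{No area law for neural networks:\\ volume-law latent width in gapped ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear decoder can generate exponentially large Schmidt rank from a small latent space. We show that this does not make weakly entangled physical states compressible. For every state, the latent width needed by a polynomial decoder is governed by the number of distinguishable conditional states across the cut. We construct a gapped two-dimensional ground state, prepared in constant depth, for which polynomial decoders, ReLU decoders and arbitrary two-way message passing all pay a volume-law cost at any fixed fidelity. An arbitrarily weak coupling between cluster chains suffices, and an encoded version keeps the bound, up to a logarithm, in every product basis. We also prove that a long kicked Ising chain needs a latent width exponential in time, so that polynomial decoders improve on the Schmidt decomposition by at most the logarithm of their degree. All bounds are unconditional.
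\end{abstract}

\maketitle

\paragraph*{\textbf{Introduction.}}
The area law limits how much of a gapped ground state is shared across a cut. It holds in one dimension~\cite{Hastings}, and a proof in two dimensions has recently been given~\cite{AreaLaw}. Neural wavefunctions~\cite{CarleoTroyer} also have cuts, through which latent vectors, hidden states or feature maps pass. Is the required capacity of such a cut also proportional to its area?

Wang, Paul and Fu~\cite{WPF} made this question precise. They encode each side into $K$ latent variables and recombine them with a decoder of degree $p$. The largest Schmidt rank so obtained, the entangling power, is
\begin{equation}
\mathcal E_p(K)=\binom{K+p}{p}.
\end{equation}
Write $K_p(M)=\min\{K:\mathcal E_p(K)\ge M\}$. They prove that a state of Schmidt rank $R$, with at most $D$ configurations per side, has an exact representation whose minimal width obeys
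\begin{equation}
K_p(R)\le K_{\min}\le K_p(D).
\label{eq:WPF}
\end{equation}
For an area-law state and large $p$, the left side scales with the boundary and the right side with the volume. Equation~\eqref{eq:WPF} does not say where physical states lie.

Other lower bounds across a cut use entanglement~\cite{Paul} or the mutual information of the Born distribution~\cite{Lu}, so they cannot exceed an area law for such states. The closest work is by Qian and Wang~\cite{QianWang}. They bound the number of bits an exact autoregressive network must store by the entropy of the distinct conditional states. They also give a state for which this memory is exponentially larger than the entanglement entropy, even approximately, but in their lattice models the two coincide. Further known obstructions concern circuit depth~\cite{Walsh}, rest on complexity assumptions~\cite{GaoDuan}, or relate network performance to measurement-induced entanglement~\cite{Yang}. For dynamics, exponential growth of network size with time has been seen numerically~\cite{LinPollmann}, but it has since been attributed to optimization~\cite{Krinitsin}.

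Here we show that a gapped, periodic, two-dimensional model reaches the volume-law end of Eq.~\eqref{eq:WPF}. The bound survives approximation, real latent variables of unlimited precision, and any number of rounds of communication. We identify the quantity that replaces $R$ and $D$ in Eq.~\eqref{eq:WPF} for every state, and we prove exponential growth in time for a standard chaotic quench.

\paragraph*{\textbf{Networks across a cut.}}
Let $f(x,y)$ be a normalized wavefunction on a finite set $X\times Y$. An approximation $h$ has fidelity $|\langle f,h\rangle|^2/\|h\|^2$. Logarithms are in base two. We consider three classes of $h$, always with arbitrary encoders and $K,p,\ell\ge1$.

\emph{Polynomial decoders.} Here $h=g(\phi_A(x),\phi_B(y))$ with $\phi_A(x),\phi_B(y)\in\C^K$, and $g$ has total degree at most $p$ in each argument~\cite{WPF}.

\emph{ReLU decoders.} The latent vectors lie in $\mathbb R^K$, and $g$ is a feedforward network with $W$ ReLU units in $\ell$ layers and a complex affine readout. The weights are arbitrary real numbers.

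\emph{Interactive networks.} The two sides compute arbitrary functions and exchange $c$ bits in any number of rounds. The output is a sum of $r$ products of a complex number computed in $A$ with one computed in $B$. We use only the consequence that $X\times Y$ splits into at most $2^c$ rectangles, on each of which $h$ has rank at most $r$.

A special case of the last class is a \emph{$c$-bit memory}, $h(x,y)=a(x)\,b_{j(x)}(y)$ with at most $2^c$ values of $j$. This describes a recurrent network with a $c$-bit hidden state.

\paragraph*{\textbf{A gapped example.}}
Let $L$ be even, and weave $L$ chains through $L$ rows and $2L$ columns. In column $\tau$, the chains in rows $k$ and $k+1$ cross whenever $k\equiv\tau\pmod 2$. This is the odd--even swap network~\cite{Kivlichan}, in which every two chains cross once in each half of the lattice.

Each chain has a site qubit in every column and a link qubit between consecutive columns. Each crossing has a coupler qubit. The total is $n=5L^2-2L$ qubits. Start the chain qubits in $\ket+$ and the couplers in $\sqrt{1-\gamma}\,\ket0+\sqrt\gamma\,\ket1$. Then apply the following constant-depth circuit $U$:
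\begin{enumerate}
\item CZ between neighboring qubits of each chain;
\item CCZ on each coupler and the two site qubits at its crossing;
\item a Hadamard gate $\mathsf H$ on every chain qubit.
\end{enumerate}
Call the result $\Psi_\gamma$. If $\ket{\iota_v}$ is the initial state of qubit $v$, then $\Psi_\gamma$ is the unique ground state, with gap one, of
\begin{equation}
H_\gamma=\sum_v U\bigl(1-\ket{\iota_v}\bra{\iota_v}\bigr)U^\dagger .
\end{equation}
The terms are commuting projectors on at most five neighboring qubits. At $\gamma=0$ the ground state consists of decoupled cluster chains, and turning on $\gamma$ changes each term by at most $\sqrt\gamma$ in norm.

Let $A$ consist of the first $L$ columns and the links between them. In the Supplemental Material we compute the amplitudes,
\begin{equation}
f(x,y)=\sqrt{\frac{\mu(x)\nu(y)}{2^{L}}}\sum_{z\in\F_2^L}(-1)^{q_x(z)+q_y(z)} .
\label{eq:gauss}
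\end{equation}
Here $\mu,\nu$ are probability distributions and $q_x,q_y$ are quadratic polynomials. Under $\mu$ or $\nu$, the nonconstant coefficients are independent. Those of $z_i$ are uniform bits, and those of $z_iz_j$, $i<j$, equal one with probability $\gamma$.

Equation~\eqref{eq:gauss} is a Schmidt decomposition with entropy $L=\Theta(\sqrt n)$. The mutual information of the Born distribution is $O(1)$. Each amplitude is a quadratic Gauss sum, computable in polynomial time. At $\gamma=0$, a memory of $L$ bits is exact. Every positive $\gamma$ changes this scaling.

\begin{theorem}[Volume law]\label{thm:volume}
Fix $\gamma\in(0,\frac12]$ and $F\in(0,1)$. There is $\kappa>0$ such that, for all large even $L$, fidelity $F$ with $\Psi_\gamma$ requires
\begin{equation}
\begin{aligned}
K\log(2p)&\ge\kappa n &&\text{(polynomial)},\\
K\ell\log(2KW)&\ge\kappa n&&\text{(ReLU)},\\
c&\ge\kappa n&&\text{(interactive, }r\le2^{L/8}).
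\end{aligned}
\label{eq:volume}
\end{equation}
Moreover, an interactive network with $c\le10^{-5}\gamma n$ has fidelity at most $r\,2^{-L/4}$. For $\gamma=\frac12$ and every even $L$, the fidelity is at most
\begin{equation}
2r\,2^{2\sqrt c-L}\qquad\text{and}\qquad 2^{c/L-L/2}
\label{eq:half}
\end{equation}
for interactive networks and $c$-bit memories, respectively.
\end{theorem}

No state costs more than $O(n)$ bits, since $A$ can send $x$. At $p=n^2$, Eqs.~\eqref{eq:WPF} and \eqref{eq:volume} give $K=\Theta(n/\log n)$, the same order as for a maximally entangled state. For $\gamma=\frac12$, storing the $L(L+1)/2$ nonconstant coefficients of $q_x$ is exact. By Eq.~\eqref{eq:half}, the optimal memory is then $n/10+O(\sqrt n)$ bits at every fixed fidelity.

\paragraph*{\textbf{Polynomial decoders.}}
The reason is visible in the rows $f_x=f(x,\cdot)$. After normalization, these are the conditional states of $B$, which form the projected ensemble~\cite{HoChoi,Cotler}. The Schmidt rank measures only their span. In Eq.~\eqref{eq:gauss} that span has dimension $2^L$, but it contains $2^{\Theta(L^2)}$ well-separated rows.

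Let $M_\eps^A$ be the least number $M\ge1$ of complex lines $\mathcal L_1,\dots,\mathcal L_M\subset\C^Y$ through the origin with
\begin{equation}
\sum_x\min_j\operatorname{dist}(f_x,\mathcal L_j)^2\le\eps^2 .
\end{equation}
Define $M_\eps^B$ from the columns, and set $M_\eps=\max\{M_\eps^A,M_\eps^B\}$. Let $K_{\min}(\eps)$ be the least width at which a degree-$p$ decoder achieves $\|f-h\|\le\eps$.

\begin{theorem}[Latent width]\label{thm:sandwich}
For every state, every $p\ge1$, and all $\eps,\delta\in(0,1)$,
\begin{equation}
\frac{\log M_{\eps+\delta}}{2\log(11p/\delta^2)}\le K_{\min}(\eps)\le K_p\bigl(M_{\eps/\sqrt2}\bigr)+1 .
\label{eq:sandwich}
\end{equation}
\end{theorem}

For $n\ge4$ qubits and $p\ge n^2$, the bound $\mathcal E_p(K)\ge(p/K)^K$ gives $K_p(M)\le1+2\log M/\log p$ for all $M\le2^n$. In this regime the latent width is $\log M_\eps/\log p$, up to constants and a change of accuracy. The lower bound applies the monomial count of Ref.~\cite{WPF} to many replicas of each row, which makes separated rows nearly orthogonal.

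At Schmidt rank $R$, a net of the unit sphere gives $\log M_\eps\le2R\log(3/\eps)$. Bell pairs, the main example of Ref.~\cite{WPF}, have only $\log M_\eps\le\log R$. We will see that chaotic dynamics reaches the opposite extreme, $\log M_\eps=\Theta(R)$.

\paragraph*{\textbf{A moment bound.}}
Counting conditional states is not enough when the two sides can reply to each other. For that case we use higher moments. Suppose
\begin{equation}
f(x,y)=\alpha(x)\beta(y)\,w(x,y),\qquad w=\frac{\xi_x\cdot\eta_y}{\sqrt R},
\label{eq:form}
\end{equation}
where $\mu=|\alpha|^2$ and $\nu=|\beta|^2$ are probability distributions, $\xi_x,\eta_y\in\C^R$, and the dot product is bilinear. Expectations refer to $\mu\times\nu$. Let $\Lambda_t$ be the least number such that, for all unit vectors $v$,
\begin{equation}
\E|\xi_x\cdot v|^{2t}\le\Lambda_t^t,\qquad \E|\eta_y\cdot v|^{2t}\le\Lambda_t^t .
\end{equation}

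\begin{lemma}\label{lem:moment}
For every integer $t\ge1$, the fidelity is at most $r\Lambda_t^2\,2^{c/t}/R$ for an interactive network, and at most $\Lambda_1\Lambda_t\,2^{c/t}/R$ for a $c$-bit memory.
\end{lemma}

\begin{proof}
The block of $f$ on a rectangle $S_j\times S_j'$ is $f_j=R^{-1/2}P_jQ_j^{\mathsf T}$, where $P_j$ has rows $\alpha(x)\xi_x$ and $Q_j$ has rows $\beta(y)\eta_y$. H\"older's inequality gives
\[
\|P_j\|_{\rm op}^2=\max_{\|v\|=1}\E\bigl[1_{S_j}|\xi_x\cdot v|^2\bigr]\le\Lambda_t\,\mu(S_j)^{1-1/t},
\]
and likewise for $Q_j$. The block $h_j$ has rank at most $r$, so $|\langle f_j,h_j\rangle|\le\sqrt r\,\|f_j\|_{\rm op}\|h_j\|$. By Cauchy--Schwarz, the fidelity is at most
\[
r\sum_j\|f_j\|_{\rm op}^2\le\frac{r\Lambda_t^2}{R}\sum_j\bigl[\mu(S_j)\nu(S_j')\bigr]^{1-1/t}.
\]
The bracketed numbers sum to one, so by concavity the last sum is at most $2^{c/t}$. For a memory, $S_j'=Y$, and we use $\|Q_j\|^2_{\rm op}\le\Lambda_1$ instead.
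\end{proof}

For a flat Schmidt decomposition, $t=1$ gives the entanglement bound $c\gtrsim\log R$. If the moments stay small up to order $t$, that bound is multiplied by a factor of order $t$. For the woven chains we prove
\begin{equation}
\Lambda_t\le
\begin{cases}
2^{t/2},&\gamma=\frac12,\\[2pt]
2^{L/4},&40\le t\le\gamma L/2000 .
\end{cases}
\label{eq:Lambda}
\end{equation}
Thus $t$ can be proportional to $L$, which turns the boundary into the volume.

The H\"older step is modeled on the level-one inequality of Boolean analysis; see Ref.~\cite{Girish} for its use in communication. Related quadratic bounds are known for simulating stabilizer measurements~\cite{Stabilizer} and for the communication cost of matrix rank~\cite{Rank}.

\paragraph*{\textbf{Change of basis.}}
Unlike entanglement, latent width depends on the basis. The obstruction can nevertheless be made to hold in all product bases at once. Encode every qubit of $\Psi_{1/2}$ by
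\begin{equation}
\ket0\mapsto\ket{000}^{\otimes m},\qquad \ket1\mapsto\ket{\mathsf W}^{\otimes m},
\label{eq:code}
\end{equation}
where $\ket{\mathsf W}=(\ket{100}+\ket{010}+\ket{001})/\sqrt3$. This map is a tensor chain of bounded bond dimension. Laying each block out in a square patch gives a two-dimensional tensor network of bounded bond dimension on $N=3mn$ qubits, which obeys a strict area law.

\begin{theorem}[Every product basis]\label{thm:basis}
Let $m=\lceil C\log n\rceil$ for a sufficiently large absolute constant $C$, and fix $F\in(0,1)$. For large $L$, the three bounds in Eq.~\eqref{eq:volume} hold for the encoded state in every product of single-qubit orthonormal bases. The constant $\kappa$ depends only on $F$, and $n=\Theta(N/\log N)$.
\end{theorem}

\paragraph*{\textbf{Chaotic dynamics.}}
Consider the self-dual kicked Ising chain of even length $n$, with the boundary fields of Ref.~\cite{HoChoi}. Up to a phase, one period is
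\begin{equation}
U_F=\mathsf H^{\otimes n}\prod_{j=1}^{n-1}\mathrm{CZ}_{j,j+1}\prod_{j=1}^ne^{-i\vartheta Z_j}.
\end{equation}
The state $U_F^T\ket+^{\otimes n}$ has Schmidt rank at most $2^T$ at the middle cut. A bilinear decoder with $K=2^T$ is therefore exact, while Eq.~\eqref{eq:WPF} leaves room for $K=p=T$.

\begin{theorem}[Exponential cost in time]\label{thm:quench}
Let $\vartheta\notin\frac\pi8\mathbb Z$ and $F\in(0,1)$. For every $T$ and all even $n\ge n_0(T,\vartheta)$, fidelity $F$ with $U_F^T\ket+^{\otimes n}$ requires
\begin{equation}
\begin{aligned}
K\log(2p)&\ge\kappa\,2^T&&\text{(polynomial)},\\
K\ell\log(2KW)&\ge\kappa\,2^T&&\text{(ReLU)},\\
c+1&\ge F\,2^{T-3}&&\text{(memory)},\\
r(c+1)^2&\ge F\,2^{T-3}&&\text{(interactive)},
\end{aligned}
\end{equation}
where $\kappa>0$ depends only on $F$.
\end{theorem}

The input is the deep-thermalization theorem of Ho and Choi~\cite{HoChoi}. It implies that the two halves must evaluate the inner product of two nearly Haar-random vectors in $\C^{2^T}$. Tasks of this kind are known to be costly in classical communication~\cite{InnerProduct}. Here the task arises from a single quench.

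\paragraph*{\textbf{Consequences for architectures.}}
A two-dimensional recurrent network that passes one hidden state per row needs $\Omega(L)$ bits per row for $\Psi_\gamma$, although a tensor network of constant bond dimension is exact. For the quench, consider a convolutional network whose amplitude is a product or sum of local outputs. The product of its depth, channel number, kernel size and bits per activation must be $\Omega(2^{T/2})$, however it is trained.

The volume law also survives stacking. If $h$ has fidelity $F$ with $\Psi_\gamma\otimes\Phi$, then by Cauchy--Schwarz some fixed configuration of the spins of $\Phi$ leaves a network with fidelity at least $F$ with $\Psi_\gamma$. Allowing ancillas, every two-dimensional gapped phase of spins therefore contains states obeying Eq.~\eqref{eq:volume}.

In dimension $d>2$, stack $k=L^{d-2}$ copies of $\Psi_{1/2}$. Minkowski's inequality makes $\Lambda_t$ submultiplicative, so Lemma~\ref{lem:moment} at $t=L/2$ bounds the fidelity by $r\,2^{2c/L-kL/2}$. For fixed $r$ this gives $c=\Omega(L^d)$, and Lemma~\ref{lem:reduce} below gives $K\log(2p)=\Omega(L^d)$. In one dimension, the area law~\cite{Hastings} bounds the approximate Schmidt rank and hence $M_\eps$. An area law for the latent width of unique gapped ground states thus holds in general only for $d=1$.

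These results bound the capacity of a cut. They do not give superpolynomial size bounds for fully connected networks. The encoding~\eqref{eq:code} produces a parent Hamiltonian with $O(\log N)$-body terms, and we do not know whether bounded range is possible in Theorem~\ref{thm:basis}. We also give no estimate of $n_0(T,\vartheta)$.

In conclusion, a decoder must resolve the conditional states across a cut, and entanglement measures only the space they span. The difference is already as large as possible in two basic settings: a volume law for gapped ground states, and a cost exponential in time after a chaotic quench.

\clearpage
\onecolumngrid

\begin{center}
{\large\bf Supplemental Material:\\[2mm] No area law for neural networks}
\end{center}

We first prove Theorem~\ref{thm:sandwich} and reduce both kinds of decoder to a finite memory. We then compute the moments of the woven chains and deduce Theorems~\ref{thm:volume}, \ref{thm:basis} and \ref{thm:quench}.

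\section*{From decoders to memories}

The next lemma uses the standard tensor-power argument for the rank of a perturbed identity matrix~\cite{Alon}.

\begin{lemma}\label{lem:net}
Let $h\neq0$ have a polynomial decoder of width $K$ and degree $p$, and let $0<\delta<1$. There are $M$ lines, with $\log M\le2K\log(11p/\delta^2)$, such that every row $h_x$ is within $\delta\|h_x\|$ of one of them.
\end{lemma}

\begin{proof}
Choose a maximal family $v_1,\dots,v_M$ of normalized nonzero rows with $|\langle v_i,v_j\rangle|^2\le1-\delta^2$ for $i\ne j$. By maximality, their lines have the covering property. Assume $M\ge2$ and put $t=\lceil\delta^{-2}\ln M\rceil$.

Every row is a value of the polynomial map $G(u)=(g(u,\phi_B(y)))_{y\in Y}$. The map $G(u)^{\otimes t}$ has degree at most $pt$ in $K$ variables, so its values span at most $\mathcal E_{pt}(K)$ dimensions. The Gram matrix of the vectors $v_i^{\otimes t}$ has trace $M$ and squared Frobenius norm at most $M+M^2e^{-\delta^2t}\le2M$. Its rank is therefore at least $M^2/(2M)$, and
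\begin{equation}
M\le2\,\mathcal E_{pt}(K)\le2\bigl[e(1+pt/K)\bigr]^K .
\end{equation}
With $s=(\ln M)/K$, this gives
\[
e^s\le2e\,(1+p+ps/\delta^2)\le4e\,(p/\delta^2)(1+s/2)\le11\,(p/\delta^2)\,e^{s/2}.
\]
Hence $s\le2\ln(11p/\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Suppose $\|f-h\|\le\eps$. Rescaling $h$ to be the projection of $f$ onto $\C h$, we may assume $\|h\|\le1$. By the triangle inequality, the lines of Lemma~\ref{lem:net} approximate the rows of $f$ with total error at most $\eps+\delta$. The same argument applies to the columns. This proves the lower bound.

For the upper bound, let $M=M_{\eps/\sqrt2}$. Projecting each row onto its nearest line gives an approximation $a(x)e_{i(x)}(y)$ with error at most $\eps/\sqrt2$, where $i(x)\in\{1,\dots,M\}$. Let $\Pi_A$ be the orthogonal projector onto the span of the functions $a(x)1[i(x)=k]$, $1\le k\le M$. Every column of the approximation lies in that span, so $\|f-\Pi_Af\|\le\eps/\sqrt2$. Construct $\Pi_B$ in the same way from functions $b(y)1[j(y)=k]$. Then $h=\Pi_A\Pi_Bf$ satisfies
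\[
\|f-h\|^2=\|f-\Pi_Af\|^2+\|\Pi_A(f-\Pi_Bf)\|^2\le\eps^2,\qquad h(x,y)=a(x)\,b(y)\,\Xi_{i(x)j(y)}
\]
for some $M\times M$ matrix $\Xi$.

The upper bound in Eq.~\eqref{eq:WPF} gives $\Xi_{ij}=g(u_i,v_j)$ with width $K_p(M)$ and degree $p$. Add one latent variable on each side and use the homogenized polynomial $u_0^pv_0^p\,g(u/u_0,v/v_0)$. The encoders $a(x)^{1/p}(1,u_{i(x)})$ and $b(y)^{1/p}(1,v_{j(y)})$, with any choice of roots, then reproduce $h$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $0<F<1$.

(a) If a polynomial decoder has fidelity at least $F$ with $f$, then a $c$-bit memory with $c\le2K\log(44p/F)$ has fidelity at least $F/4$.

(b) Suppose $f$ has the form~\eqref{eq:form} with $\E|w|^4\le5$. If a ReLU decoder has fidelity at least $F$, then a $c$-bit memory with $c=O(K\ell\log(2KW/F))$ has fidelity at least $\theta=F^3/144^2$.
\end{lemma}

\begin{proof}
(a) Normalize $h$ and project its rows onto the lines of Lemma~\ref{lem:net}, with $\delta=\sqrt F/2$. The result is a memory of norm at most one whose overlap with $f$ is at least $\sqrt F/2$.

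(b) Discard the configurations on which $\alpha$ or $\beta$ vanishes, which cannot lower the fidelity. Normalize $h$ and set $\tilde h=h/(\alpha\beta)$. Then $\E|\tilde h|^2=\E|w|^2=1$ and $|\E\,\bar w\tilde h|\ge\sqrt F$. Clip the real and imaginary parts of $\tilde h$ at $\Theta=9/F$, obtaining
\[
\tilde h_\Theta=\sum_{\omega\in\{\pm1,\pm i\}}\omega\int_0^\Theta1\bigl[\operatorname{Re}(\bar\omega\tilde h)>s\bigr]\,ds .
\]
Since $|\tilde h-\tilde h_\Theta|\le|\tilde h|\,1[|\tilde h|>\Theta]$, the inequalities of H\"older and Markov give
\[
|\E\,\bar w(\tilde h-\tilde h_\Theta)|\le(5/\Theta^2)^{1/4}\le\sqrt F/2 .
\]
So for some $\omega$ and $s$, the set $E=\{(x,y):\operatorname{Re}(\bar\omega\tilde h)>s\}$ satisfies $|\E\,\bar w1_E|\ge\sqrt F/(8\Theta)=2\sqrt\theta$.

Among the slices $E_x\subset Y$, choose a maximal family whose pairwise symmetric differences have $\nu$-measure greater than $\theta$. Let $M$ be its size. Replacing each slice by a nearest member of the family gives a set $E'$ with $|\E\,\bar w(1_E-1_{E'})|\le\sqrt\theta$. The function $\alpha\beta1_{E'}$ is a $(\log M)$-bit memory of norm at most one and overlap at least $\sqrt\theta$.

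It remains to bound $M$, by the standard sampling and region-counting arguments~\cite{Counting}. Assume $M\ge2$. By a union bound, some $m=\lceil2\theta^{-1}\ln M\rceil$ points $y_1,\dots,y_m$ distinguish all $M$ slices. Recall that $k$ affine functions on $\mathbb R^d$ have at most $(k+1)^d$ patterns of positive and nonpositive values.

Run the decoder on the $m$ inputs $(u,\phi_B(y_i))$ as $u$ varies in $\mathbb R^K$. Once the activation patterns of the earlier layers are fixed, the preactivations of the next layer are affine in $u$. There are thus at most $(mW+1)^{K\ell}$ joint activation patterns. For each of them, membership of $y_i$ in $E_x$ is decided by the sign of a real affine function of $(1,\phi_A(x))/\alpha(x)\in\C^{K+1}$. Therefore
\[
M\le(mW+1)^{K\ell}(m+1)^{2K+2}\le\bigl(4W\theta^{-1}\log M\bigr)^{5K\ell}.
\]
Solving for $\log M$ and using $\ell\le W$ proves the claim.
\end{proof}

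\section*{Amplitudes and moments of the woven chains}

A chain moves one row per column, except that it pauses for one column at a boundary and then reverses. After $L$ columns, the chain that started in row $k$ is in row $L+1-k$, so every pair has crossed. These columns contain exactly $\binom L2$ crossings, so every pair has crossed once. The last $L$ columns repeat the pattern.

Expand the state before the final Hadamard gates in the computational basis, and let $z_{i\tau}$ be the value of the site qubit of chain $i$ in column $\tau$. Denote the final values of the site, link and coupler qubits by $b$, $d$ and $s$. Summing over the intermediate value of a link qubit gives a factor of two and enforces $z_{i\tau}+z_{i,\tau+1}=d_{i\tau}$. Hence $z_{i\tau}=z_i+a_{i\tau}$, where $z_i=z_{iL}$ and $a_{i\tau}$ is the parity of the link values between columns $\tau$ and $L$. This parity depends only on $x$ for $\tau\le L$, and only on $y$ for $\tau>L$.

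If chains $i$ and $j$ cross in column $\tau_{ij}\le L$, the sign contributed by $A$ is $(-1)^{q_x(z)}$, with
\begin{equation}
q_x(z)=\sum_{i<j}s_{ij}\,(z_i+a_{i\tau_{ij}})(z_j+a_{j\tau_{ij}})+\sum_i\sum_{\tau\le L}b_{i\tau}(z_i+a_{i\tau}).
\end{equation}
The polynomial $q_y$ is defined in the same way from the last $L$ columns. Let $\mu$ and $\nu$ be the product distributions in which chain bits are uniform and coupler bits equal one with probability $\gamma$. The chain qubits contribute the prefactor
\[
2^{-L(4L-1)}\,2^{L(2L-1)}=2^{-L(4L-1)/2}\,2^{-L/2},
\]
which gives Eq.~\eqref{eq:gauss}. The coefficient of $z_iz_j$ is $s_{ij}$. The bit $b_{iL}$, or $b_{i,L+1}$ on side $B$, makes the coefficient of $z_i$ uniform and independent of the other nonconstant coefficients.

Thus Eq.~\eqref{eq:form} holds with $R=2^L$, $\xi_x=((-1)^{q_x(z)})_z$ and $\eta_y=((-1)^{q_y(z)})_z$. The components of $\xi_x$ are orthonormal random variables, and so are those of $\eta_y$. In particular $\Lambda_1=1$, and the Schmidt spectrum is flat.

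\begin{lemma}\label{lem:woven}
The bounds~\eqref{eq:Lambda} hold. For fixed $\gamma\in(0,\frac12]$, also $\E|w|^4\le3+o(1)$ as $L\to\infty$.
\end{lemma}

The case $\gamma=\frac12$ uses the known relation between moments of stabilizer states and self-dual codes~\cite{Clifford}. Weak coupling requires a version that tolerates violated orthogonality constraints.

\begin{proof}
By symmetry it suffices to treat $\xi_x$. Fix a unit vector $v$ and expand the $2t$-th moment as a sum over binary $L\times2t$ matrices $Z$, with columns $z^1,\dots,z^{2t}$ and rows $\zeta_1,\dots,\zeta_L$. Averaging the linear coefficients forces every row to have even weight. Let $\Gamma(Z)$ be the graph with an edge $ij$ whenever $\zeta_i\cdot\zeta_j=1$ in $\F_2$, and let $|\Gamma|$ count its edges. Averaging the quadratic coefficients gives
\begin{equation}
\E|\xi_x\cdot v|^{2t}\le\sum_{Z\text{ with even rows}}(1-2\gamma)^{|\Gamma(Z)|}\prod_{k=1}^{2t}|v(z^k)|,
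\label{eq:expand}
\end{equation}
with the convention $0^0=1$.

\emph{Boxes.} A box is a set of matrices of the form $\{Z:\zeta_i\in o_i+\mathcal C\text{ for all }i\}$, where $\mathcal C=\mathcal C^\perp\subset\F_2^{2t}$ is a self-dual code and the offsets $o_i$ are arbitrary. We claim that
\begin{equation}
\sum_{Z\in\text{box}}\ \prod_{k=1}^{2t}|v(z^k)|\le1 .
\label{eq:box}
\end{equation}
After a permutation of coordinates, $\mathcal C$ has a generator matrix $(I\,|\,O)$. Self-duality gives $OO^{\mathsf T}=I$, so $O$ is invertible. As $Z$ ranges over the box, its first $t$ columns take every value in $(\F_2^L)^t$ exactly once, and so do its last $t$ columns. Cauchy--Schwarz between the two groups proves Eq.~\eqref{eq:box}.

We use two classical facts~\cite{MST}. Every self-orthogonal subspace of $\F_2^{2t}$ lies in a self-dual code, and the number of self-dual codes is $\prod_{i=1}^{t-1}(2^i+1)$. This product is at most $2^{t^2/2}$, as follows from the cases $t=1,2$ and from $2^i+1\le2^{i+1/2}$ for $i\ge2$.

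\emph{The case $\gamma=\frac12$.} Only matrices whose rows span a self-orthogonal subspace contribute to Eq.~\eqref{eq:expand}. They are covered by at most $2^{t^2/2}$ boxes with zero offsets. Hence $\Lambda_t\le2^{t/2}$.

\emph{General $\gamma$.} Let $40\le t\le\gamma L/2000$. The cosets of any one self-dual code cover all matrices with $2^{tL}$ boxes. The terms with $|\Gamma|\ge tL/(2\gamma)$ therefore contribute at most $2^{tL}e^{-tL}\le1$.

For each remaining matrix, call a row heavy if its degree in $\Gamma$ exceeds $L/100$, and light otherwise. There are at most $100t/\gamma\le L/20$ heavy rows. Let $V$ be the span of the light rows. For each possible $V$, fix in advance a self-dual code $\mathcal C_V\supset V\cap V^\perp$. Record the following data.
\begin{enumerate}
\item The set of heavy indices. There are at most $2^L$ choices.
\item A list of $2t$ vectors spanning $V$, each of them zero or a light row. There are at most $2^{4t^2}$ choices.
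\item For each listed vector $\zeta$, the set $\{i:\zeta_i\cdot\zeta=1\}$. It has at most $L/100$ elements, so the binary entropy bound gives at most $2^{0.081L}$ choices per vector.
\item The coset of $\mathcal C_V$ containing each heavy row. There are at most $2^{tL/20}$ choices.
\end{enumerate}
Two vectors of $V$ with the same inner products against a spanning list differ by an element of $V\cap V^\perp$. The data therefore determine every light row modulo $\mathcal C_V$, and so confine $Z$ to a single box. The logarithm of the number of boxes needed is at most
\[
L+4t^2+0.162\,tL+0.05\,tL\le0.24\,tL,
\]
where we used $40\le t\le L/4000$. By Eq.~\eqref{eq:box}, the sum~\eqref{eq:expand} is at most $1+2^{0.24tL}\le2^{tL/4}$.

\emph{Fourth moment.} Expanding $w^4$ and averaging over both sides gives $2^{-2L}\sum_Z(1-2\gamma)^{2|\Gamma(Z)|}$, summed over $L\times4$ matrices with even rows. Modulo the vector $1111$, an even row is zero or belongs to one of three nonzero classes. Two rows have inner product one exactly when they belong to different nonzero classes. If $n_1,n_2,n_3$ count the rows in these classes, then
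\[
\E|w|^4=2^{-L}\sum_{\text{class assignments}}(1-2\gamma)^{2(n_1n_2+n_1n_3+n_2n_3)} .
\]
Assignments with all $n_k\le L/30$ have at most $L/10$ nonzero rows. There are at most $2^{0.47L}3^{L/10}=o(2^L)$ of them. For assignments with $n_1>L/30$, first choose the rows of class one and then sum over the others. Their total weight is at most $2^L(1+2e^{-2\gamma L/15})^L=2^L(1+o(1))$. The same holds for $n_2$ and $n_3$.
\end{proof}

The Born distribution $\mu\nu|w|^2$ has marginals $\mu$ and $\nu$. By Jensen's inequality, its mutual information is at most $\log\E|w|^4=O(1)$, as stated in the main text.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $L\ge10^5/\gamma$ and $t=\lfloor\gamma L/2000\rfloor$. Lemmas~\ref{lem:moment} and \ref{lem:woven} bound the fidelity of an interactive network by $r\,2^{c/t-L/2}$. Since $10^{-5}\gamma n\le tL/4$, this is at most $r\,2^{-L/4}$ whenever $c\le10^{-5}\gamma n$. This proves the interactive bound.

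In particular, for large $L$, every memory of fixed positive fidelity has $c>10^{-5}\gamma n$. Lemma~\ref{lem:reduce} now gives the polynomial and ReLU bounds. Its fourth-moment hypothesis holds by Lemma~\ref{lem:woven}.

For $\gamma=\frac12$, the two bounds of Lemma~\ref{lem:moment} become $r\,2^{t+c/t-L}$ and $2^{t/2+c/t-L}$. Taking $t=\max\{1,\lceil\sqrt c\rceil\}$ in the first and $t=L$ in the second gives Eq.~\eqref{eq:half}.
\end{proof}

\section*{Every product basis}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
We first show that $\ket{000}$ and $\ket{\mathsf W}$ have different outcome distributions in every product basis. Let the three qubits be measured along Bloch vectors $\hat n_1,\hat n_2,\hat n_3$, and suppose the distributions agree. The one-point functions in the two states are $\hat n_k^z$ and $\hat n_k^z/3$, so all three vectors lie in the equatorial plane. The two-point functions are then $0$ and $\frac23\hat n_j\cdot\hat n_k$, so the vectors are pairwise orthogonal. This is impossible in a plane.

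By compactness there is an absolute constant $\lambda<1$ such that $\sum_\sigma|\langle\sigma|000\rangle\langle\sigma|\mathsf W\rangle|\le\lambda$ in every product basis $\{\ket\sigma\}$. Now fix a product basis of all $N$ qubits. The amplitudes $e_0(\sigma),e_1(\sigma)$ of the two code states of any block obey
\[
\sum_\sigma\min\bigl\{|e_0(\sigma)|^2,|e_1(\sigma)|^2\bigr\}\le\sum_\sigma|e_0(\sigma)e_1(\sigma)|\le\lambda^m .
\]
Let $\pi(\sigma)\in\{0,1\}$ label the larger of the two moduli, with ties broken arbitrarily. Restrict $e_b$ to $\pi^{-1}(b)$ and normalize it. The resulting vectors $e_0',e_1'$ have disjoint supports, and $\|e_b-e_b'\|^2\le2\lambda^m$. They define an isometry within $2\lambda^{m/2}$ of Eq.~\eqref{eq:code} in operator norm. Making this replacement in all $n$ blocks changes the encoded state by at most $2n\lambda^{m/2}\le1/n$, provided $C$ is large enough.

Write $\sigma_A,\sigma_B$ for the configurations of the two sides, and apply $\pi$ block by block. The modified state is
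\[
f'(\sigma_A,\sigma_B)=a(\sigma_A)\,b(\sigma_B)\,f\bigl(\pi(\sigma_A),\pi(\sigma_B)\bigr),
\]
where $|a|^2$ and $|b|^2$ sum to one on each fiber of $\pi$. It has the form~\eqref{eq:form}, with exactly the same distributions of $\xi$ and $\eta$ as $f$. The proof of Theorem~\ref{thm:volume} uses only these distributions, so it applies to $f'$. Any $h$ with fidelity $F$ to the encoded state has fidelity at least $(\sqrt F-1/n)^2\ge F/2$ to $f'$ for large $n$. No constant depends on the basis.
\end{proof}

\section*{The kicked Ising chain}

\begin{proof}[Proof of Theorem~\ref{thm:quench}]
Put $R=2^T$. On $T$ auxiliary qubits, define for $s\in\{0,1\}$
\[
D(s)=Z_T^{\,s}\prod_{\tau=1}^{T-1}\mathrm{CZ}_{\tau,\tau+1}\prod_{\tau=1}^Te^{-i\vartheta Z_\tau},\qquad V(s)=\mathsf H^{\otimes T}D(s).
\]
Up to phases, $V(0)$ and $V(1)$ are the dual unitaries of Ho and Choi. Their Theorem~2~\cite{HoChoi} states the following. If $\vartheta\notin\frac\pi8\mathbb Z$ and $s_1,s_2,\dots$ are independent uniform bits, then for every $t$ the product $\mathcal V=V(s_1)\cdots V(s_k)$ satisfies
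\begin{equation}
\lim_{k\to\infty}\E\,\mathcal V^{\otimes t}\otimes\overline{\mathcal V}^{\otimes t}=\int_{\mathrm U(R)}V^{\otimes t}\otimes\overline V^{\otimes t}\,dV,
\label{eq:HoChoi}
\end{equation}
where $dV$ is Haar measure.

Insert the computational basis before each of the $T$ periods. The initial state and the Hadamard layers give a prefactor $2^{-n(T+1)/2}$. Group the $T$ intermediate bits of site $j$ into a vector $z_j$. Site $j$, with final value $s_j$, contributes $\bra{z_j}D(s_j)\ket{z_j}$. Neighboring sites are coupled by $(-1)^{z_j\cdot z_{j+1}}=\sqrt R\,\bra{z_{j+1}}\mathsf H^{\otimes T}\ket{z_j}$, and each end contributes the vector $\sqrt R\,\ket+^{\otimes T}$. Listing each half from the cut outward, we obtain
\[
f(x,y)=2^{-n/2}\sqrt R\;\chi_y^{\mathsf T}\,\mathsf H^{\otimes T}\chi_x,\qquad \chi_x=V(x_1)\cdots V(x_{n/2})\ket+^{\otimes T}.
\]
This is Eq.~\eqref{eq:form} with uniform $\mu,\nu$, with $\xi_x=\sqrt R\,\chi_x$, and with $\eta_y=\sqrt R\,\mathsf H^{\otimes T}\chi_y$.

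By Eq.~\eqref{eq:HoChoi}, as $n\to\infty$,
\[
\Lambda_t^t\longrightarrow R^t\binom{R+t-1}{t}^{-1}\le t!\,.
\]
Choose $n_0$ so that, for all even $n\ge n_0$, we have $\Lambda_2^2\le5$ and $\Lambda_t\le2t$ for $1\le t\le R$.

If $c>R$, the memory and interactive bounds are trivial. Otherwise apply Lemma~\ref{lem:moment} with $t=\max\{1,\lceil c\rceil\}$, so that $t\le c+1$ and $2^{c/t}\le2$. The fidelity is at most $8(c+1)/R$ for a memory and at most $8r(c+1)^2/R$ for an interactive network.

Finally, $\|\eta_y\|^2=R$ gives $\E|w|^4\le\Lambda_2^2\le5$. Lemma~\ref{lem:reduce} therefore converts the memory bound into the polynomial and ReLU bounds, with a constant that depends only on $F$.
\end{proof}

\end{document}
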